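# EXISTENCE AND NON-EXISTENCE OF PIECEWISE CONTINUOUS OPTIMAL CONTROLS FOR DISTRIBUTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A control on a $d$-dimensional domain is charged for the size of its switching set and for its largest slope off that set. For $d=2$ we prove, without convexity, that an optimal control with a closed switching set exists. The remaining cost must be Lipschitz in some $L^p$, $p<2$, and the control set must be either a fixed compact set of positive reach or be defined by one regular $C^1$ inequality. For every $d\geqslant3$, existence fails for a scalar control between suitable position-dependent $C^1$ bounds, which can be taken $C^\infty$ when $d\geqslant4$. The planar method also shows that optimal barriers in Bressan's isotropic fire problem with positive construction cost are, up to a set of zero length, relatively closed outside the closure of the initial fire.

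## 1. Introduction

Let $D\subset\mathbb R^d$ be bounded and open, and let $M(x)\subset\mathbb R^m$, $x\in\overline D$, be non-empty, compact and uniformly bounded. An *admissible control* is a pair $(u,K)$ with the following properties. The switching set $K$ is relatively closed in $D$ and has finite Hausdorff measure $\mathcal H^{d-1}(K)$. The function $u$ is defined on $D\setminus K$, satisfies $u(x)\in M(x)$, and has finite slope

$$S(u,K)=\sup\left\{\frac{|u(x)-u(y)|}{|x-y|}:\ x\ne y,\ [x,y]\subset D\setminus K\right\}.\tag{1}$$

Thus $u$ is locally Lipschitz and $S(u,K)=\|\nabla u\|_\infty$, with the operator norm on matrices. The cost is

$$I(u,K)=F(u)+\gamma_1\mathcal H^{d-1}(K)+\gamma_2S(u,K),\qquad\gamma_1,\gamma_2>0.\tag{2}$$

The real functional $F$ contains the state equation and the running cost. We assume only that, for some $\Lambda$ and some $1\leqslant p<2$,

$$|F(u)-F(v)|\leqslant\Lambda\|u-v\|_{L^p(D)}\tag{3}$$

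for all measurable selections $u,v$ of $M$. For example, when $d=2$ one may take

$$F(u)=\int_Df_0(x,z,u)\,dx,\qquad-\Delta z=f(x,z,u),\quad z\in H^1_0(D),$$

with $f,f_0$ Lipschitz and $f$ non-increasing in $z$. The energy estimate and Sobolev's inequality then give (3) for $1<p<2$.

On the control sets we make one of two assumptions.

**(M1)** $M(x)=M$ is a fixed set of positive reach. This means that all points within some fixed positive distance of $M$ have a unique nearest point in $M$. Compact convex sets, finite sets and compact $C^2$ manifolds are examples.

**(M2)** $M(x)=\{w:\phi(x,w)\leqslant0\}$, where $\phi\in C^1(\mathbb R^d\times\mathbb R^m)$, and $\nabla_w\phi(x,w)\ne0$ whenever $x\in\overline D$ and $\phi(x,w)=0$. Intervals $[a(x),b(x)]$ with $C^1$ bounds satisfying $a<b$ on $\overline D$ are examples.

For $d=1$ the last two terms of (2) are the penalty of Noussair [13]. He showed that it yields piecewise continuous optimal controls for ordinary differential equations without convexity. His proof uses the fact that a bound on the cost leaves only finitely many switching points. For $d\geqslant2$ there is no such reduction. Ambrosio's compactness theorem [1] gives a generalized minimizer, but its jump set might be dense.

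For the Mumford–Shah functional, which has $\int|\nabla u|^2$ in place of $S$, this difficulty was overcome in all dimensions by De Giorgi, Carriero and Leaci [8]. Dal Maso, Morel and Solimini [7] gave another proof in the plane. Extensions to other integrals of finite growth are in [6], [11]. Problem (2) is the case of infinite exponent, for which we know of no earlier result on closedness of the jump set. The arguments for integral energies do not transfer, because $S$ is not additive. Raising the maximal slope by $\eta$ in a disc costs $\gamma_2\eta$, however small the disc is.

We prove the following.

(1) If $d=2$, and (3) holds together with (M1) or (M2), an optimal control exists and its switching set satisfies uniform interior density bounds (Theorem 5).

(2) Under (M2) this is false in every dimension $d\geqslant3$, even for $m=1$ and $F=0$ (Theorem 6).

(3) In the isotropic fire problem of Bressan [2] with positive construction cost, every optimal barrier agrees up to zero length with a set that is relatively closed outside the closure of the initial fire (Theorem 7). The best earlier result of this kind known to us is that of Bressan and Chiri [3], who proved that optimal barriers are nowhere dense.

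The role of the dimension can be seen from a small isolated piece of $K$ of diameter $s$. It costs about $s^{d-1}$, while it lengthens a path between distant points by about $s^2$. In the plane the second quantity is negligible. To exploit this we remove the piece and restore the slope by a contraction of the space of control values.

Removing a sparse jump set from a disc and iterating a decay estimate are ideas from [7], [8]. Estimates for the delay caused by a sparse barrier appear in [3]. Lemma 2 is a variant of these, which we prove in full.

## 2. Main results

We write $B_r(x)$ for an open ball and $|E|$ for outer Lebesgue measure. Until Theorem 6 we take $d=2$. We use two classical results.

* Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant [10, 2.10.43].
* The density theorem: if $E$ is a Borel set of finite length, then $\limsup_{r\to0}\mathcal H^1(E\cap B_r(x))/r$ is positive at $\mathcal H^1$-almost every $x\in E$ and zero at $\mathcal H^1$-almost every $x\notin E$ [12, Theorem 6.2].

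**LEMMA 1.** *There is an absolute constant $C_0$ with the following property. Let $E$ be a Borel set with $\mathcal H^1(E\cap B_r(x_0))\leqslant\epsilon r$, where $0<\epsilon\leqslant1/8$. Then, for a set of $\rho\in(r/2,r)$ of positive measure, the disc $B=B_\rho(x_0)$ satisfies $E\cap\partial B=\emptyset$ and*

$$\mathcal H^1(E\cap B\cap B_s(x))\leqslant C_0\epsilon s\qquad(x\in\partial B,\ s>0).\tag{4}$$

PROOF. Let $\nu$ be the image of length measure on $E\cap B_r(x_0)$ under $x\mapsto|x-x_0|$. Its mass is at most $\epsilon r$. Consider the radii $\rho$ for which $\nu((\rho-s,\rho+s))>C_0\epsilon s$ for some $s$. By the Hardy–Littlewood maximal inequality they have measure at most $r/8$ if $C_0$ is large. The radii in $(0,r)$ whose circles meet $E$ have measure at most $\epsilon r\leqslant r/8$. Every other $\rho\in(r/2,r)$ has the required properties. ∎

**LEMMA 2.** *Let $x\ne y$ lie on the boundary of an open disc $B$, and put $l=|x-y|$. Let $0<\epsilon\leqslant10^{-5}$, and let $E\subset B$ be a Borel set with*

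$$\mathcal H^1(E\cap B_s(x))\leqslant\epsilon s,\qquad\mathcal H^1(E\cap B_s(y))\leqslant\epsilon s\qquad(s>0).$$

*Let $N\subset B\times B$ be a Lebesgue null set, let $A\subset\mathbb R^2$ be measurable with Lebesgue density one at $x$ and at $y$, and let $\zeta>0$. Then there are points $p_k\in B$, $k\in\mathbb Z$, such that:*

(i) *$p_k\to x$ as $k\to-\infty$, $p_k\to y$ as $k\to+\infty$, and $p_k\in A$ for all even $k$ with $|k|$ large;*

(ii) *$[p_k,p_{k+1}]\cap E=\emptyset$ and $(p_k,p_{k+1})\notin N$ for all $k$;*

(iii) *with an absolute constant $C_1$,*

$$\sum_k|p_{k+1}-p_k|\leqslant l+C_1\epsilon\,\mathcal H^1(E\cap B_l(x))+\zeta.\tag{5}$$

PROOF. After a similarity we may use coordinates $(t,h)$ in which $x=(0,0)$, $y=(1,0)$, and the centre of $B$ has $h\geqslant0$. The triangle $T=\{0<h<\min(t,1-t)\}$ then lies in $B\cap B_1(x)$. Put $s_k=2^{-|k|-1}$. Let $t_k=s_k$ for $k\leqslant0$ and $t_k=1-s_k$ for $k\geqslant0$, and define

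$$\mu_k=\mathcal H^1\big(E\cap T\cap\{t_{k-2}<t<t_{k+2}\}\big).$$

The set measured here lies within distance $6s_k$ of $x$ or of $y$. Hence

$$\mu_k\leqslant6\epsilon s_k,\qquad\sum_k\mu_k\leqslant4\mathcal H^1(E\cap T).\tag{6}$$

For $0<\alpha\leqslant1/20$ put

$$h_k=800\mu_k+\alpha s_k,\qquad Q_k=(t_k-s_k/8,\ t_k+s_k/8)\times(0,h_k).$$

Then $h_k\leqslant s_k/10$ and $Q_k\subset T$. The horizontal gap between $Q_k$ and $Q_{k+1}$ is at least $s_k/4$. A segment joining these rectangles therefore has slope at most one in absolute value. It lies in $T\cap\{t_{k-1}<t<t_{k+2}\}$, where $E$ has length at most $\min(\mu_k,\mu_{k+1})$.

Choose $p\in Q_k$ and $q\in Q_{k+1}$ independently and uniformly, and condition on their abscissae. Consider a set of diameter $\delta$ containing a point $(t,c)$ with $t$ between these abscissae. If $[p,q]$ meets the set, its height at $t$ is within $2\delta$ of $c$. This height is a convex combination of the heights of $p$ and $q$, and one of the weights is at least $1/2$. So the probability of meeting the set is at most $8\delta/\min(h_k,h_{k+1})$.

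Call $(p,q)$ *blocked* if $[p,q]$ meets $E$ or $(p,q)\in N$. Covering $E$ as in the definition of $\mathcal H^1$, we find that the blocked pairs have probability at most

$$\frac{8\min(\mu_k,\mu_{k+1})}{\min(h_k,h_{k+1})}\leqslant\frac1{100}.$$

Call a point of $Q_k$ *good* if it is blocked from at most one third of $Q_{k-1}$ and from at most one third of $Q_{k+1}$. By Chebyshev's inequality, good points fill at least $94/100$ of $Q_k$.

For each even $k$ choose a good $p_k\in Q_k$. Since $|Q_k|\geqslant\alpha s_k^2/4$ and $Q_k$ lies within $2s_k$ of $x$ or of $y$, we can take $p_k\in A$ when $|k|$ is large. For odd $k$, at least one third of $Q_k$ is blocked from neither $p_{k-1}$ nor $p_{k+1}$, and we choose $p_k$ there. This gives (i) and (ii).

The length of $[p_k,p_{k+1}]$ exceeds its horizontal extent by at most $2\max(h_k,h_{k+1})^2/s_k$. By (6), the total excess is at most

$$C\sum_kh_k^2/s_k\leqslant C_1\epsilon\,\mathcal H^1(E\cap T)+C'\alpha^2,$$

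with absolute constants. Taking $\alpha$ small gives (iii). ∎

The next lemma deals with the control constraint. Fix a closed ball $W\subset\mathbb R^m$ containing all points within distance one of any $M(x)$. Measure the violation of the constraint by

$$e(x,w)=\operatorname{dist}(w,M)\ \text{ under (M1)},\qquad e(x,w)=\max(\phi(x,w),0)\ \text{ under (M2)}.$$

In both cases $e$ is Lipschitz on $\overline D\times W$.

**LEMMA 3.** *Assume* (M1) *or* (M2), *and let $L_1>0$. There are constants $r_1,\tau_1,C>0$ and a non-decreasing function $\omega$ with $\omega(0+)=0$ such that the following hold.*

(i) *Let $B$ be a disc of radius $\rho\leqslant r_1$ with $\overline B\subset D$. Let $g$ be $L$-Lipschitz on $\partial B$, with $L\leqslant L_1$ and $g(x)\in M(x)$. Then $g$ has an $L$-Lipschitz extension $\psi:\overline B\to W$ with $e(x,\psi(x))\leqslant\rho\,\omega(\rho)$.*

(ii) *For $0<\tau\leqslant\tau_1$ there is a map $\Pi_\tau:\mathbb R^2\times\mathbb R^m\to\mathbb R^m$ with*

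$$|\Pi_\tau(x,w)-\Pi_\tau(x',w')|\leqslant C\tau|x-x'|+(1+C\tau)|w-w'|.$$

*Moreover, if $(x,w)\in\overline D\times W$ and $e(x,w)\leqslant\tau$, then $\Pi_\tau(x,w)\in M(x)$ and $|\Pi_\tau(x,w)-w|\leqslant C\tau$.*

PROOF. If $L_1r_1\leqslant1$, every $L$-Lipschitz extension of $g$ to $\overline B$ takes values in $W$. We treat the two assumptions separately.

(I) Assume (M1). Let $\varrho$ be a positive number smaller than the reach, and let $\pi$ be the nearest point map. By [9, Theorem 4.8(7), (8)], for $\tau<\varrho$ the map $\pi$ has Lipschitz constant $\varrho/(\varrho-\tau)$ on $\{\operatorname{dist}(\cdot,M)\leqslant\tau\}$, and on that set

$$(w-\pi w)\cdot(b-\pi w)\leqslant\frac{|w-\pi w|\,|b-\pi w|^2}{2\varrho}\qquad(b\in M).\tag{7}$$

A Kirszbraun extension of $\pi$ from this set gives (ii).

For (i), extend $g$ and project the extension onto the convex hull of $g(\partial B)$. Let $w$ be a convex combination of points $b\in g(\partial B)$. Each of these points satisfies $|b-w|\leqslant2L\rho$, and so $|b-\pi w|\leqslant4L\rho$. Averaging (7) over them gives $|w-\pi w|\leqslant8L^2\rho^2/\varrho$, which proves (i).

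(II) Assume (M2). Choose a smooth, compactly supported field $X(x,w)$ with $\nabla_w\phi\cdot X\leqslant-2$ on the zero set of $\phi$ in $\overline D\times W$. Put $\Pi_\tau(x,w)=w+\tau X(x,w)$. By compactness there is $c>0$ such that, on $\overline D\times W$,

$$\phi(x,\Pi_\tau(x,w))\leqslant\phi(x,w)-\tau\qquad\text{if }|\phi(x,w)|\leqslant c\text{ and }\tau\leqslant c.$$

If $\phi(x,w)<-c$, the left side is at most $-c+C\tau$. This proves (ii) for small $\tau_1$.

For (i), we first show that one affine inequality $\lambda(x,g(x))\leqslant0$ on $\partial B$ can be preserved by an $L$-Lipschitz extension. This is clear if $\lambda$ does not depend on $w$. Otherwise, after a rotation of $\mathbb R^m$, the inequality reads $g_1(x)\leqslant q\cdot x+c'$. Take any $L$-Lipschitz extension $\psi=(\psi_1,\psi')$ and put

$$O=\{x\in B:\psi_1(x)>q\cdot x+c'\}.$$

If $|q|\geqslant L$, then $\psi_1-q\cdot x$ is non-increasing in the direction $q$ (and constant if $q=0$), so $O$ is empty.

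If $|q|<L$, then $\|z\|_*=(L^2|z|^2-(q\cdot z)^2)^{1/2}$ is a Euclidean norm. On $\partial O$ we have $\psi_1=q\cdot x+c'$, and hence $|\psi'(x)-\psi'(y)|\leqslant\|x-y\|_*$. Redefine $\psi'$ in $O$ as a Kirszbraun extension from $\partial O$ for this norm, and redefine $\psi_1$ there as $q\cdot x+c'$. The new map is $L$-Lipschitz on $\overline O$ and is unchanged on $\partial O$. It is therefore $L$-Lipschitz on $\overline B$, and it satisfies the inequality.

Now let $\lambda_0$ be the first-order Taylor polynomial of $\phi$ at a point of the graph of $g$. On the graph of every $L$-Lipschitz extension we have $|\phi-\lambda_0|\leqslant\rho\,\omega(\rho)/2$, for a modulus $\omega$ depending only on $L_1$ and the data. Applying the preceding construction to $\lambda=\lambda_0-\rho\,\omega(\rho)/2$ proves (i). ∎

**Definition.** A *weak control* is a special function of bounded variation $u\in SBV(D;\mathbb R^m)$ such that $u(x)\in M(x)$ almost everywhere and

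$$\bar I(u)=F(u)+\gamma_1\mathcal H^{d-1}(J_u)+\gamma_2\|\nabla u\|_\infty<\infty.$$

Here $J_u$ is the jump set and $\nabla u$ is the approximate gradient.

We need the following facts from [1].

(a) Suppose $\|u_j\|_\infty$, $\|\nabla u_j\|_\infty$ and $\mathcal H^{d-1}(J_{u_j})$ are bounded along a sequence in $SBV$. Then a subsequence converges in $L^1$ to some $u\in SBV$, the gradients converge weakly, and $\mathcal H^{d-1}(J_u)\leqslant\liminf\mathcal H^{d-1}(J_{u_j})$ (Theorems 4.7 and 4.8).

(b) If $(u,K)$ is admissible, then $u\in SBV$ and $\mathcal H^{d-1}(J_u\setminus K)=0$, so $\bar I(u)\leqslant I(u,K)$ (Proposition 4.4).

(c) In each direction, the restriction of $u\in SBV$ to almost every line is in $SBV$, with derivative given by $\nabla u$ and with jumps only on $J_u$ (Section 3.11). Consequently, if $B\subset D$ is a disc, then for almost every $(p,q)\in B\times B$,

$$[p,q]\cap J_u=\emptyset\quad\Longrightarrow\quad|u(p)-u(q)|\leqslant\|\nabla u\|_\infty|p-q|.\tag{8}$$

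(d) Composition with a Lipschitz map, and gluing along a circle on which the traces agree, preserve $SBV$ and create no new jumps outside an $\mathcal H^1$-null set (Sections 3.7–3.10).

Admissible controls exist. Under (M1) a constant will do. Under (M2) each $M(x)$ contains a point where $\phi<0$, so a suitable function constant on the cells of a fine grid will do. Also, $F$ is bounded by (3). By (a), (3) and the weak lower semicontinuity of $\|\nabla u\|_\infty$, the functional $\bar I$ has a minimizer. All minimizers satisfy $\|\nabla u\|_\infty\leqslant L_0$, for some $L_0>0$ depending only on the data $D,M,F,\gamma_1,\gamma_2$.

**LEMMA 4.** *Assume $d=2$,* (3), *and* (M1) *or* (M2). *Let $u$ minimize $\bar I$, and put*

$$\theta(x,r)=r^{-1}\mathcal H^1(J_u\cap B_r(x)).$$

*There are $\epsilon_2,r_2,C_2>0$ and a non-decreasing $\omega_2$ with $\omega_2(0+)=0$, depending only on the data, such that*

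$$\theta(x_0,r/2)\leqslant C_2\,\theta(x_0,r)^2+\omega_2(r)\tag{9}$$

*whenever $B_r(x_0)\subset D$, $r\leqslant r_2$ and $\theta(x_0,r)\leqslant\epsilon_2$.*

PROOF. Put $L=\|\nabla u\|_\infty$ and $\epsilon=\theta(x_0,r)$. We may assume $\epsilon>0$. We use the Lebesgue representative of $u$, and take $\epsilon_2$ and $r_2$ small enough for the preceding lemmas to apply below.

Choose $B=B_\rho(x_0)$ by Lemma 1 with $E=J_u$, in such a way that $\mathcal H^1$-almost every point of $\partial B$ is a Lebesgue point of $u$. Let $x,y$ be two such points. There is a set $A$, of density one at both, along which $u$ tends to $u(x)$ at $x$ and to $u(y)$ at $y$.

Apply Lemma 2 to $J_u\cap B$, with $C_0\epsilon$ in place of $\epsilon$ and with $N$ the exceptional set in (8). Sum (8) over the edges, use (4) in (5), and let $\zeta\to0$. This gives

$$|u(x)-u(y)|\leqslant(1+\eta)L|x-y|,\qquad\eta=C_1C_0^2\epsilon^2\leqslant1.\tag{10}$$

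The trace of $u$ on $\partial B$ is therefore $(1+\eta)L$-Lipschitz. It takes values in $M(x)$, because the graph of $M$ is closed. Let $\psi$ be the extension given by Lemma 3(i), with $L_1=2L_0$. Let $\tilde u$ equal $\psi$ in $B$ and $u$ elsewhere. Up to a null set, $J_{\tilde u}\subset J_u\setminus B$.

We next remove the excess slope. Put $w_0=\psi(x_0)$, let $P$ be the projection onto the ball $\{|w|\leqslant2L_0r\}$, and define

$$\Theta(w)=w-\eta P(w-w_0).\tag{11}$$

Since $\mathrm{id}-P$ is $1$-Lipschitz, $\Theta$ is a convex combination of two $1$-Lipschitz maps, and so is $1$-Lipschitz. It maps $W$ into $W$ and moves no point by more than $2L_0\eta r$. On the ball $|w-w_0|\leqslant2L_0r$, which contains $\psi(B)$, it is a homothety of ratio $1-\eta$. Since $(1-\eta)(1+\eta)\leqslant1$, the function $v=\Theta\circ\tilde u$ satisfies on all of $D$

$$|\nabla v|\leqslant L,\qquad|v-\tilde u|\leqslant2L_0\eta r,\qquad e(x,v(x))\leqslant\tau:=C\eta r+r\,\omega(r).\tag{12}$$

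Finally put $\hat v(x)=\Pi_\tau(x,v(x))$. By Lemma 3(ii) and (d), this is a weak control with $J_{\hat v}\subset J_u\setminus B$ up to a null set. Moreover,

$$\|\nabla\hat v\|_\infty\leqslant L+C\tau,\qquad\|\hat v-u\|_{L^p}\leqslant C\tau+Cr^{2/p},$$

where the last term is the contribution of $B$. The inequality $\bar I(u)\leqslant\bar I(\hat v)$ now gives

$$\gamma_1\mathcal H^1(J_u\cap B)\leqslant C\big(\epsilon^2r+r\,\omega(r)+r^{2/p}\big).$$

Since $\rho>r/2$ and $p<2$, this proves (9). ∎

**THEOREM 5** (*Existence in the plane*). *Let $d=2$, and assume* (3) *together with* (M1) *or* (M2). *Then $I$ attains its minimum over the admissible controls.*

*More precisely, for every minimizer $u$ of $\bar I$ there is a relatively closed set $K\subset D$, differing from $J_u$ by a set of zero length, such that $(u,K)$ is an optimal admissible control. There are $c,C,r_0>0$, depending only on the data, with*

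$$cr\leqslant\mathcal H^1(K\cap B_r(x))\leqslant Cr\qquad(x\in K,\ r\leqslant r_0,\ B_r(x)\subset D).\tag{13}$$

PROOF. Choose $0<\epsilon_0\leqslant\epsilon_2$ with $C_2\epsilon_0\leqslant1/2$, and then $0<r_0\leqslant r_2$ with $\omega_2(r_0)\leqslant\epsilon_0/2$. If $B_s(z)\subset D$, $s\leqslant r_0$ and $\theta(z,s)\leqslant\epsilon_0$, Lemma 4 gives

$$\theta(z,s/2)\leqslant\tfrac12\theta(z,s)+\omega_2(s)\leqslant\epsilon_0.$$

By iteration $\theta(z,2^{-j}s)\to0$, so $J_u$ has density zero at $z$.

Now let $B_r(x)\subset D$ and $r\leqslant r_0$, and suppose that $\theta(x,r)\leqslant\epsilon_0/2$. Then $\theta(z,r/2)\leqslant\epsilon_0$ for every $z\in B_{r/2}(x)$. Hence $J_u$ has density zero throughout $B_{r/2}(x)$, and by the density theorem it has zero length there.

Let $K$ be the support in $D$ of length measure on $J_u$. Then $\mathcal H^1(J_u\setminus K)=0$. We have just shown that $\theta(x,r)>\epsilon_0/2$ for all $x,r$ as in (13). The density theorem therefore gives $\mathcal H^1(K\setminus J_u)=0$, and the lower bound in (13) follows.

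On $D\setminus K$ the distributional derivative of $u$ is the bounded function $\nabla u$. So $u$ has a locally Lipschitz representative there, with values in $M(x)$. Thus $(u,K)$ is admissible and $I(u,K)=\bar I(u)$. By (b) it is optimal.

For the upper bound, replace $u$ in $B_r(x)$ by a constant belonging to $M(x)$. This adds at most $2\pi r$ of jump set and gives $e\leqslant Cr$. Apply $\Pi_{Cr}$, decreasing $r_0$ if necessary. Comparison of costs yields

$$\gamma_1\mathcal H^1(J_u\cap B_r(x))\leqslant2\pi\gamma_1r+C'r+C'r^{2/p},$$

which completes the proof. ∎

**THEOREM 6** (*Non-existence in higher dimensions*). *Let $d\geqslant3$, $D=(0,1)^{d-1}\times(-1,2)$, $F=0$ and $\gamma_1,\gamma_2>0$. There are functions $a<b$ on $\mathbb R^d$ such that, for $M(x)=[a(x),b(x)]$, no admissible control minimizes $I$. They can be taken locally of class $C^{1,\beta}$ for every $\beta<1$ if $d=3$, and of class $C^\infty$ if $d\geqslant4$.*

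PROOF. Multiplying $a$, $b$ and $u$ by a positive constant has the effect of rescaling $\gamma_2$. We may therefore assume $\gamma_1=1$ and $\gamma_2=1/10$. Put $n=d-1$ and $G=(0,1)^n$, and write $x=(y,t)\in\mathbb R^n\times\mathbb R$.

*Step 1: the bounds.* Fix $\epsilon_k>0$, $k\geqslant1$, with $\sum\epsilon_k\leqslant1/(60n)$, and fix a dense sequence in $G$. We choose balls $U_k=B_{\rho_k}(y_k)$ successively. The centre $y_k$ is the first term of the dense sequence outside $\overline U_1\cup\dots\cup\overline U_{k-1}$. The radius $\rho_k\leqslant2^{-k}$ is so small that $\overline U_k\subset G$, the closures are disjoint, and $|U_k|\leqslant2^{-k-1}$.

The union of the $\overline U_k$ is dense in $G$ and $\rho_k\to0$. So every point of $G$ outside this union is a limit of centres, and

$$\big|G\cap\overline{\{y_k:k\geqslant1\}}\big|\geqslant1/2.\tag{14}$$

We also choose $c_k>0$. Let $q_k(y,t)=c_k|y|^2+t^2$, and let $A_k=\mathcal H^n(\{q_k=1\})$.

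* If $n=2$, then $A_k\to0$ as $c_k\to\infty$. We choose $c_k$ before $\rho_k$, so that $A_k\leqslant\epsilon_k$, and require in addition $c_k\rho_k^{1/k}\leqslant2^{-k}$.
* If $n\geqslant3$, we put $c_k=\rho_k^k$.

Lastly we choose $\delta_k>0$ with $\delta_k\to0$, and put $\vartheta_k=\delta_k+2\delta_k/c_k$. We take $\delta_k$ so small that $\delta_k\leqslant c_k\rho_k^2/4$, $\vartheta_k\leqslant1/100$, and

$$\mathcal H^n(\{q_k=H\})=A_kH^{n/2}\leqslant\epsilon_kH\qquad(0<H\leqslant\delta_k),\tag{15}$$

$$Z_k:=\big\{x:\ t\geqslant\tfrac12,\ |x-(y_k,\tfrac32)|\leqslant\vartheta_k+\tfrac32-t\big\}\subset U_k\times(\tfrac14,2).\tag{16}$$

Condition (16) can be met because the compact set $Z_k$ shrinks to $\{y_k\}\times[\frac12,\frac32]$ as $\delta_k\to0$.

Let $\chi$ be a smooth function on $\mathbb R^n$ with compact support in the open unit ball, with $0\leqslant\chi\leqslant1$ and $\chi(y)=1$ for $|y|\leqslant1/2$. Define

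$$b(y,t)=t+t^2,\qquad a(y,t)=t-(t-1)^2+\sum_k\chi\Big(\frac{y-y_k}{\rho_k}\Big)\big(\delta_k-c_k|y-y_k|^2\big).$$

Then $b-a\geqslant1/2-1/100$. The derivatives of order $j$ of the $k$th summand are $O(c_k\rho_k^{2-j})$, and its $C^{1,\beta}$ norm is $O(c_k\rho_k^{1-\beta})$. So $a$ has the stated regularity.

*Step 2: comparison controls.* For $0<\eta\leqslant1/10$ put

$$h_\eta=b-(t-\eta/2)_+^2.$$

This function has slope $1+\eta$ on $D$, and it equals $(1+\eta)t-\eta^2/4$ for $t\geqslant\eta/2$. Completing the square gives

$$(a-h_\eta)_+=\sum_k\big(H_k(\eta)-q_k(x-\xi_k(\eta))\big)_+,\tag{17}$$

where

$$H_k(\eta)=\delta_k-\eta+\eta^2/2,\qquad\xi_k(\eta)=(y_k,\,1-\eta/2).$$

Only finitely many terms of (17) are non-zero. The $k$th term is supported in an ellipsoid on which $|y-y_k|^2\leqslant\delta_k/c_k$ and $0.85\leqslant t\leqslant1.1$.

Call $(w,\Sigma)$ a *$(k,\eta)$-patch* if:

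* $\Sigma$ is a compact subset of $U_k\times(\frac14,2)$;
* $w$ is locally Lipschitz on $\mathbb R^d\setminus\Sigma$ and vanishes outside a compact subset of $U_k\times(\frac14,2)$;
* $w\geqslant0$, $\sup w<1/25$, and $w\geqslant H_k(\eta)-q_k(x-\xi_k(\eta))$;
* $(1+\eta)t+w$ has slope at most $1+\eta$ off $\Sigma$.

The *area* of the patch is $\mathcal H^n(\Sigma)$.

Suppose that a patch $(w_k,\Sigma_k)$ is given for each $k$ with $H_k(\eta)>0$. Then

$$\Big(h_\eta+\sum w_k,\ \bigcup\Sigma_k\Big)\tag{18}$$

is an admissible control of slope at most $1+\eta$. Indeed, the patches have disjoint supports, the lower bound follows from (17), and the upper bound follows from $b-h_\eta\geqslant1/25$ for $t\geqslant1/4$.

When $H_k(\eta)>0$, one patch is obtained by taking $w=H_k(\eta)$ inside the $k$th ellipsoid and $w=0$ outside it, with $\Sigma$ its boundary. We call this the *trivial patch*. By (15) its area is at most $\epsilon_kH_k(\eta)$.

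*Step 3: the slope of a minimizer.* Assume that $(u,K)$ is optimal, and put $S=S(u,K)$. All $H_k(1/10)$ are negative, so $(h_{1/10},\emptyset)$ is admissible, with cost $0.11$. Hence $S\leqslant1.1$ and $\mathcal H^n(K)\leqslant0.11$.

Suppose $S\leqslant1$. Since $a(y_k,1)-b(y_k,0)=1+\delta_k$, the set $K$ meets every segment $\{y_k\}\times[0,1]$. The projection of $K\cap\{0\leqslant t\leqslant1\}$ onto $G$ is relatively closed. By (14) it has measure at least $1/2$, so $\mathcal H^n(K)\geqslant1/2$, which is impossible. Therefore

$$S=1+\eta,\qquad0<\eta\leqslant1/10.$$

*Step 4: cutting the minimizer into patches.* Let $Y$ be the projection of $K\cap\{0\leqslant t\leqslant\frac12\}$ onto $G$, and put

$$K'=\big(K\cap\{t>\tfrac12\}\big)\cup\big(Y\times\{\tfrac12\}\big).$$

The sets $Y$ and $K'$ are relatively closed, and $\mathcal H^n(K')\leqslant\mathcal H^n(K)$. On $D\setminus K'$ define $w=(u-h_\eta)_+$ for $t>\frac12$ and $w=0$ for $t\leqslant\frac12$.

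If $y\notin Y$, then for $\eta/2\leqslant t\leqslant\frac12$,

$$u(y,t)\leqslant b(y,\eta/2)+S(t-\eta/2)=h_\eta(y,t).$$

So $w=(u-h_\eta)_+$ in a full neighbourhood of each point $(y,\frac12)\notin K'$. It follows that $w$ is locally Lipschitz off $K'$, and that $St+w$ has slope at most $S$ there. Also $w\geqslant(a-h_\eta)_+$.

Define

$$g_k(x)=S\big(\vartheta_k+\tfrac32-t-|x-(y_k,\tfrac32)|\big)_+.$$

Then $St+g_k$ is $S$-Lipschitz, being the maximum of two such functions, and $g_k\leqslant S\vartheta_k<1/25$. On the $k$th ellipsoid,

$$|x-(y_k,\tfrac32)|-(\tfrac32-t)\leqslant\frac{|y-y_k|^2}{2(\frac32-t)}\leqslant\frac{2\delta_k}{c_k},$$

so $g_k\geqslant\delta_k$ there. The function $\min(w,g_k)$ vanishes outside $Z_k$, and we extend it by zero. By (16), this function and the set $K_k=K'\cap Z_k$ form a $(k,\eta)$-patch. The sets $Z_k$ are disjoint, and so

$$\sum_k\mathcal H^n(K_k)\leqslant\mathcal H^n(K).\tag{19}$$

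*Step 5: lowering the slope.* Let $\eta'=\eta-\tau$, with $\tau>0$ small. Then $0<H_k(\eta')-H_k(\eta)\leqslant\tau$. Since $\delta_k\to0$, for small $\tau$ the indices with $H_k(\eta')>0$ are exactly the finitely many with $H_k(\eta)\geqslant0$. We construct a $(k,\eta')$-patch for each of them.

If $H_k(\eta)=0$, we use the trivial patch. Its area is at most $\epsilon_k\tau$.

If $H=H_k(\eta)>0$, let $(v,\Sigma)$ be whichever has smaller area of the trivial $(k,\eta)$-patch and the patch from Step 4. Then

$$\mathcal H^n(\Sigma)\leqslant\min\big(\mathcal H^n(K_k),\ \epsilon_kH\big).$$

Put $\kappa=(1+\eta')/(1+\eta)<1$ and $\lambda=H_k(\eta')/(\kappa H)>1$, and define

$$v'(\xi_k(\eta')+z)=\kappa\lambda\,v(\xi_k(\eta)+z/\lambda),\qquad\Sigma'=\xi_k(\eta')+\lambda\big(\Sigma-\xi_k(\eta)\big).$$

At corresponding points, the gradient of $(1+\eta')t+v'$ is $\kappa$ times that of $(1+\eta)t+v$. Its norm is therefore at most $1+\eta'$. Furthermore,

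$$v'(\xi_k(\eta')+z)\geqslant\kappa\lambda H-\frac\kappa\lambda\,q_k(z)\geqslant H_k(\eta')-q_k(z).$$

The conditions on the support and on the supremum persist for small $\tau$. So $(v',\Sigma')$ is a $(k,\eta')$-patch.

Since $\lambda\leqslant(1+\tau)(1+\tau/H)$ and $H<1$, we have $\lambda^n\leqslant1+3n\tau/H$ for small $\tau$. Thus

$$\mathcal H^n(\Sigma')=\lambda^n\mathcal H^n(\Sigma)\leqslant\mathcal H^n(K_k)+3n\epsilon_k\tau.$$

Assemble these patches as in (18), with $\eta'$ in place of $\eta$. By (19), the resulting admissible control costs at most

$$\mathcal H^n(K)+\frac\tau{20}+\frac{S-\tau}{10}<I(u,K).$$

This contradicts optimality. ∎

We return to the plane and apply Lemmas 1 and 2 to the fire problem, in the formulation of [5].

**Definition.** Let $R_0\subset\mathbb R^2$ be non-empty, bounded and open, and let $\sigma,c_0>0$. A *barrier* is a rectifiable Borel set $\Gamma$ of finite length. Let $R^\Gamma(t)$ be the set of end points of paths of length at most $t$ which start in $R_0$ and do not meet $\Gamma$, and put $R^\Gamma_\infty=\bigcup_tR^\Gamma(t)$. The barrier is *admissible* if $R^\Gamma_\infty$ is bounded and

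$$\mathcal H^1\big(\Gamma\cap\overline{R^\Gamma(t)}\big)\leqslant\sigma t\qquad(t\geqslant0).\tag{20}$$

It is *optimal* if it minimizes $|R^\Gamma_\infty|+c_0\mathcal H^1(\Gamma)$ among admissible barriers. For the existence theory see [4], [5].

**THEOREM 7** (*Closedness of optimal barriers*). *There is $\epsilon>0$, depending only on $\sigma$, with the following property. Every optimal barrier $\Gamma$ differs by a set of zero length from a relatively closed subset $\Gamma^*$ of $\mathbb R^2\setminus\overline{R_0}$, and*

$$\mathcal H^1(\Gamma^*\cap B_r(x))\geqslant\epsilon r\qquad(x\in\Gamma^*,\ r\leqslant c_0,\ B_r(x)\cap R_0=\emptyset).$$

PROOF. Choose $\epsilon\leqslant1/8$ with $C_0\epsilon\leqslant10^{-5}$ and $C_1C_0\epsilon\leqslant1/\sigma$. Suppose that $r\leqslant c_0$, $B_r(x_0)\cap R_0=\emptyset$ and $\mathcal H^1(\Gamma\cap B_r(x_0))\leqslant\epsilon r$. We shall prove that

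$$\mathcal H^1(\Gamma\cap B_{r/2}(x_0))=0.\tag{21}$$

Choose $B$ by Lemma 1, so that in particular $\Gamma\cap\partial B=\emptyset$. Put $\Gamma'=\Gamma\setminus B$ and $\ell=\mathcal H^1(\Gamma\cap B)<c_0$. Write $R$ and $R'$ for $R^\Gamma$ and $R^{\Gamma'}$.

A path through $B$ can be rerouted along $\partial B$, so $R'_\infty\setminus B\subset R_\infty$. In particular $R'_\infty$ is bounded. If $R'_\infty$ meets $B$, then $R_\infty$ contains $\partial B$, and hence also every point of $B$ whose horizontal or vertical chord misses $\Gamma$. The remaining points of $B$ lie in a product of two sets of measure at most $\ell$. So replacing $\Gamma$ by $\Gamma'$ changes the cost by at most $\ell^2-c_0\ell$. If $\Gamma'$ satisfies (20), optimality forces $\ell=0$, which gives (21).

To verify (20), put $\mu(t)=\mathcal H^1(\Gamma\cap B\cap\overline{R(t)})$. We claim that, for $t\geqslant0$ and $\delta>0$,

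$$\sigma\delta>\mu(t+\delta)\quad\Longrightarrow\quad R'(t)\setminus B\subset R(t+\delta).\tag{22}$$

Take a path of length at most $t$ which avoids $\Gamma'$ and leads from $R_0$ to a point outside $B$. We may assume that it meets $\overline B$. Let $x,y\in\partial B$ be its first and last points in $\overline B$. If $x=y$, deleting the part between them gives a path avoiding $\Gamma$. Otherwise apply Lemma 2 to

$$E=\Gamma\cap B\cap\big(\overline{R(t+\delta)}\cup B_s(x)\cup B_s(y)\big),$$

with $A=\mathbb R^2$, and with $N$ the set of pairs whose segment contains infinitely many points of $\Gamma$. This set is null, since almost every line meets a set of finite length in a finite set [12, Theorem 7.7].

By (4), $\mathcal H^1(E)\leqslant\mu(t+\delta)+2C_0\epsilon s$. So for small $s$ and $\zeta$ the polygon given by Lemma 2 has length less than $|x-y|+\delta$. Substitute it for the part of the path between $x$ and $y$. The new path has length less than $t+\delta$, and it can meet $\Gamma$ only on the edges of the polygon.

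All but finitely many edges lie in $B_s(x)\cup B_s(y)$ and so miss $\Gamma$. Each remaining edge meets $\Gamma$ in a finite set. If the new path met $\Gamma$, there would thus be a first point of contact. That point would belong to $\overline{R(t+\delta)}$, and hence to $E$, which the polygon avoids. This proves (22).

Fix $t$, and let $\delta_*$ be the infimum of the $\delta>0$ satisfying the hypothesis of (22). It is finite because $\mu$ is bounded. Since $\mu$ is non-negative and non-decreasing, $\sigma\delta_*\leqslant\mu(t+\delta_*)$. The set $\Gamma'$ is disjoint from $\overline B$, so for each such $\delta$ we obtain from (22) and (20)

$$\begin{aligned}\mathcal H^1\big(\Gamma'\cap\overline{R'(t)}\big)&\leqslant\mathcal H^1\big(\Gamma'\cap\overline{R(t+\delta)}\big)\\&\leqslant\sigma(t+\delta)-\mu(t+\delta)\leqslant\sigma(t+\delta-\delta_*).\end{aligned}$$

Taking the infimum over $\delta$ proves (20) for $\Gamma'$, and hence (21).

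Let $\Gamma^*$ be the part outside $\overline{R_0}$ of the support of length measure on $\Gamma$. By (20) with $t=0$, the set $\Gamma\cap\overline{R_0}$ has zero length, so $\mathcal H^1(\Gamma\setminus\Gamma^*)=0$. By (21), $\mathcal H^1(\Gamma\cap B_r(x))>\epsilon r$ for all $x,r$ as in the statement. The density theorem then gives $\mathcal H^1(\Gamma^*\setminus\Gamma)=0$. ∎

**Remark 1.** Noussair [13, Remark 3] also considers a prescribed bound $S\leqslant L_0$ in place of the term $\gamma_2S$. Theorem 5 holds for this problem too, when $d=2$, (3) holds, and $M$ is a fixed compact convex set. In that case the extension $\psi$ takes values in $M$, and $\Theta$ maps $M$ into itself. The function $v$ in (12) is then already a competitor, and $\Pi_\tau$ is not needed.

**Remark 2.** In Theorem 6 the weak problem has a minimizer, by (a). It follows that the closure in $D$ of the jump set of any such minimizer exceeds the jump set by a set of positive $\mathcal H^{d-1}$ measure. The construction uses the dependence of $M$ on $x$. We have not decided existence for a fixed set $M$ when $d\geqslant3$, or for $C^2$ bounds when $d=3$.

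**Remark 3.** Theorems 5 and 7 give closedness and density bounds. They do not assert that $K$ or $\Gamma^*$ consists of finitely many arcs.
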